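# Least squares estimation of a semiparametric transformation model: A short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda_\theta(Y)=m(X)+\varepsilon$, with $m$ unknown and $\varepsilon$ independent of $X$. Colling and Van Keilegom (2020) obtain two estimators of $\theta$ by fitting $\Lambda_\theta$ to a nonparametric estimator of the transformation. We give a one-page proof of their consistency and, at an interior parameter value, of their asymptotic normality. Like the original proof, it starts from a uniform i.i.d. representation of the nonparametric estimator. It needs no entropy bound and no general theorem on semiparametric estimation. We also prove the representation itself, under the original assumptions supplemented by three explicit regularity conventions. This gives a short formula for the influence function, which corrects the closed form printed in the original paper.

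**Keywords and phrases:** Asymptotic normality, influence function, nonlinear least squares, transformation model.

## 1. Introduction

A regression model is often easier to justify after the response has been transformed. The parametric families of Box and Cox (1964) and Yeo and Johnson (2000) are the usual choices. A transformation can also be estimated nonparametrically. Horowitz (1996) did so for a parametric regression function, and Chiappori et al. (2015) and Colling and Van Keilegom (2019) for an unspecified one.

This paper concerns the model
$$\Lambda_{\theta_0}(Y)=m(X)+\varepsilon. \tag{1}$$
Here $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^k$, each $\Lambda_\theta$ is strictly increasing, $X$ has compact support $\chi\subset\mathbb R^d$, and $\varepsilon$ is centred and independent of $X$. The data are i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$.

Linton et al. (2008) estimated $\theta_0$ by profile likelihood. Colling and Van Keilegom (2020), henceforth CVK, proposed two least squares fits to the nonparametric estimator $\widehat h$ of their 2019 paper. Their main theorem states that both fits are asymptotically normal. Its proof, the only one known to us, takes an i.i.d. representation of $\widehat h$ from the 2019 paper and then checks the eleven conditions of two theorems of Chen et al. (2003). This requires uniform consistency of a derivative of the nonparametric estimator, an entropy bound for compositions of Lipschitz and monotone functions, and a Donsker property for the estimating functions.

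The closest related work is Kloodt et al. (2021), who use the minimum of one of the two criteria as a test statistic. They also work from a linear expansion of $\widehat h$. For that criterion, our $G$, $\Delta$ and, up to a constant, $\zeta$ appear in their equations (3.3)–(3.5).

We derive the theorems of CVK from the same representation, using only laws of large numbers, the Cauchy–Schwarz inequality, one variance calculation and the central limit theorem. Section A.2 contains this entire argument.

To avoid relying on the 2019 paper, we also prove the representation, under conventions (C1)–(C3) of Section A.1. Doing so shows that the printed closed form of the influence function of $\widehat h$ is incorrect (Remark 4.2). Our covariance matrices are therefore those of CVK with the corrected function inserted.

Section 2 explains the idea, Section 3 defines the estimators, Section 4 states the results and Section 5 concludes. Assumptions and proofs are in Appendix A.

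## 2. Main idea of the proof

If $\widehat h$ is replaced by its target $h_0$, both least squares problems have residual exactly zero at the true parameter. The only noise is thus $e=\widehat h-h_0$, which is uniformly of order $n^{-1/2}$.

In the normal equations, every term then contains either $e$ or the error in the parameter. The factors multiplying these two quantities need only be consistent. What remains is the single average $n^{-1}\sum_i w(Y_i)G(Y_i)e(Y_i)$, where $w$ is the weight function and $G$ is a nonrandom gradient. No regularity of $y\mapsto\widehat h(y)$ is involved.

The tools are classical. We treat the fit as a nonlinear least squares problem in the manner of Jennrich (1969). The last average is handled by the projection of Hoeffding (1948), as is customary for two-step estimators (Newey and McFadden, 1994, Section 8).

For the representation of $\widehat h$, we linearize a ratio of kernel estimators, following Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019). We integrate by parts as in Powell et al. (1989), and invert an empirical distribution function as in Bahadur (1966). The calculation is short because the linear term is one first-order differential operator applied to one function.

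## 3. Definition of the estimators

Let $F_Y$ be the distribution function of $Y$, and put
$$T(y)=\frac{F_Y(y)-F_Y(0)}{F_Y(1)-F_Y(0)},\qquad U=T(Y),\qquad \varphi(u,x)=P(U\le u\mid X=x).$$
Define $\widehat T$ in the same way from the empirical distribution function, and let $\widehat U_i=\widehat T(Y_i)$.

Given a kernel $K$, let $\mathcal K(u)=\int_{-\infty}^uK$ and $\mathbf K_{h_x}(x)=h_x^{-d}\prod_jK(x_j/h_x)$. Set $\widehat\varphi=\widehat p/\widehat f$, where
$$\widehat p(u,x)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{u-\widehat U_i}{h_u}\Big)\mathbf K_{h_x}(X_i-x),\qquad \widehat f(x)=\frac1n\sum_{i=1}^n\mathbf K_{h_x}(X_i-x).$$
Writing $\partial_u$ and $\partial_1$ for derivatives in $u$ and $x_1$, let
$$\widehat S_1(u,x)=\int_0^u\frac{\partial_u\widehat\varphi}{\partial_1\widehat\varphi}(t,x)\,dt,\qquad \widehat\lambda_1(u,x)=\frac{\widehat S_1(u,x)}{\widehat S_1(1,x)},$$
and define $S_1$ likewise from $\varphi$. Take a distribution function $L$, a bandwidth $b$, the loss $\ell_b(t)=t\{2L(t/b)-1\}$ and a weight $v$. The nonparametric estimator is
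$$\widehat h=\widehat\Gamma\circ\widehat T,\qquad \widehat\Gamma(u)=\operatorname*{argmin}_{r\in\mathbb R}\int v(x)\,\ell_b\big(\widehat\lambda_1(u,x)-r\big)\,dx.$$
Its target is
$$h_0=\frac{\Lambda_{\theta_0}-c_{2,0}}{c_{1,0}},\qquad c_{1,0}=\Lambda_{\theta_0}(1)-\Lambda_{\theta_0}(0),\qquad c_{2,0}=\Lambda_{\theta_0}(0).$$
We write $\Gamma=h_0\circ T^{-1}$, so that $\Gamma(0)=0$ and $\Gamma(1)=1$.

Let $\mathcal U_0$ be a compact subset of the interior of the support $\mathcal U$ of $U$. Let $w$ be a weight supported in a compact set $\mathcal Y_0\subset T^{-1}(\mathcal U_0)$. Both estimators of CVK minimize
$$\frac1n\sum_{i=1}^nw(Y_i)\big\{c_1\widehat h(Y_i)+c_2-\Lambda_\theta(Y_i)\big\}^2. \tag{2}$$

- For $\widehat\theta_1$, the minimum is over $\theta\in\Theta$, with $c_1=\Lambda_\theta(1)-\Lambda_\theta(0)$ and $c_2=\Lambda_\theta(0)$.
- For $\widehat\gamma_2$, it is over $\gamma=(c_1,c_2,\theta)$ in $\Theta_\gamma=[c_{1L},c_{1U}]\times[c_{2L},c_{2U}]\times\Theta$, a set containing $\gamma_0=(c_{1,0},c_{2,0},\theta_0)$.

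## 4. Asymptotic results

### 4.1. Notations and definitions

We treat both estimators at once. Let $(\beta,\beta_0,\widehat\beta,\mathcal B)$ stand for $(\theta,\theta_0,\widehat\theta_1,\Theta)$ or $(\gamma,\gamma_0,\widehat\gamma_2,\Theta_\gamma)$. In either case $c_1$ and $c_2$ are functions of $\beta$. With a dot for the gradient in $\beta$, put
$$g_\beta=c_1(\beta)h_0+c_2(\beta)-\Lambda_\theta,\qquad G=\dot g_{\beta_0}.$$
Note that $g_{\beta_0}=0$.

We write $Pf$ for an expectation and $P_nf$ for the corresponding sample mean. Let $M(\beta)=P(wg_\beta\dot g_\beta)$, and let $\Delta$ be its derivative at $\beta_0$. These are $M_j(\cdot,h_0)$ and $\Delta_j$, $j=1,2$, in CVK. Since $g_{\beta_0}=0$, dominated convergence gives
$$\Delta=P(wGG^t).$$

We say that $\widehat h$ has *representation (R) with influence function $\psi$* if $\psi_{X,Y}(y)$ is bounded, jointly measurable and centred for each $y$, and, uniformly in $y\in\mathcal Y_0$,
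$$\widehat h(y)-h_0(y)=\frac1n\sum_{i=1}^n\psi_{X_i,Y_i}(y)+o_P(n^{-1/2})=O_P(n^{-1/2}). \tag{R}$$
With $Y'$ an independent copy of $Y$, we then define
$$\zeta(X,Y)=c_{1,0}\,E\big[w(Y')G(Y')\psi_{X,Y}(Y')\mid X,Y\big],\qquad V=\operatorname{Var}\zeta(X,Y).$$

To write $\psi$ explicitly, let $\sigma(x)=S_1(1,x)$ and $\kappa=\sigma\,\partial_1\varphi$, and let $f_X$ be the density of $X$. For $X$ in the support $\chi_0$ of $v$, put
$$\xi_u=\frac{1_{\{U\le u\}}-\varphi(u,X)}{\kappa(u,X)f_X(X)},\qquad J_u=v(X)(\xi_u-\xi_0)+\partial_1(v\sigma)(X)\int_0^u\xi_t\,\Gamma'(t)\,dt.$$
Set both equal to zero for $X\notin\chi_0$. Finally, let
$$\Psi_u=J_u-\Gamma(u)J_1. \tag{3}$$

### 4.2. Consistency and asymptotic normality

The assumptions are listed in Section A.1.

**Theorem 4.1.** *Assume (A10)–(A12) and $\sup_{\mathcal Y_0}|\widehat h-h_0|=o_P(1)$. Then $\widehat\theta_1\to\theta_0$ and $\widehat\gamma_2\to\gamma_0$ in probability.*

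**Theorem 4.2.** *Assume (A10)–(A13) and (R). For either estimator, if $\beta_0$ is interior to $\mathcal B$, then*
$$\sqrt n(\widehat\beta-\beta_0)=-\Delta^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta(X_i,Y_i)+o_P(1)\ \xrightarrow{d}\ N(0,\Delta^{-1}V\Delta^{-1}).$$

**Proposition 4.1.** *Under (A1)–(A9) and (C1)–(C3), representation (R) holds with $\psi_{X,Y}(y)=\Psi_{T(y)}$. In particular, the hypotheses on $\widehat h$ in both theorems are satisfied.*

**Remark 4.1 (comparison with the original statement).** CVK take the expansion, the rate and the centring in (R) from Corollary 5.1 of their 2019 paper. Our theorems thus start where their proofs start, and conventions (C1)–(C3) enter only in Proposition 4.1.

In their notation, the identity $g_{\beta_0}=0$ shows that $c_{1,0}G$ equals
$$2A(\theta_0)h_0+B(\theta_0,\cdot)+C(\theta_0,\cdot)\qquad\text{or}\qquad\big(2c_{1,0}h_0+c_{2,0}-\Lambda_{\theta_0},\ c_{1,0},\ -c_{1,0}\partial_\theta\Lambda_{\theta_0}^t\big)^t$$
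for the first and second estimator respectively. Hence $V$ is their $V_1$ or $V_2$, with $\psi$ in the role of their $\varphi^v$.

Interiority is tacit in CVK, who set the gradient of (2) to zero. It cannot be dropped: if $\theta_0$ is an endpoint of an interval $\Theta$, the estimation error has constant sign.

**Remark 4.2 (the printed influence function).** By the central limit theorem, (R) determines $\psi_{X,Y}(y)$ almost surely for each $y$. The expression in equations (11)–(12) of CVK does not agree with (3).

To see this, take $c_{1,0}=1$, $c_{2,0}=0$, and $u=T(y)\notin\{0,1\}$ with $\Gamma'(u)>0$. Fix $X\in\chi_0$. As $U$ crosses $u$, the function $\Psi_u$ drops by $v(X)/\{\kappa(u,X)f_X(X)\}$. The third term of their (12) gives the same drop, and its other terms are continuous there. However, the last term of their (11) adds a further drop of $\Gamma'(u)/\{F_Y(1)-F_Y(0)\}$. The two functions therefore differ with positive probability.

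That last term comes from evaluating $\widehat\Gamma$ at $\widehat T(y)$. Step 4 of Section A.3 shows that it is cancelled by the effect of using $\widehat U_i$ in $\widehat\Gamma$. We accordingly claim the covariance formula with (3), and not with the printed expression.

## 5. Conclusions

Given (R), asymptotic normality at an interior parameter follows from the normal equations of a least squares problem with zero residual. The argument applies to any preliminary estimator with such a representation. It uses one derivative in $\theta$ and second moments, where CVK assume two derivatives and fourth moments. Under the conditions of Proposition 4.1, estimating $T$ makes no contribution to the limit law.

## Appendix A: Proofs

### A.1. Assumptions

We keep the numbering of CVK.

- **(A1)** The error is independent of $X$ and has a density $f_\varepsilon$, continuous on its support. The support of $Y$ is an interval.
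- **(A2)** $\Gamma$ is strictly increasing and $C^2$ on $\mathcal U_0$.
- **(A3)** $m$ is $C^1$.
- **(A4)** For some $x$, the function $\partial_1\varphi(\cdot,x)$ has no zero in $\mathcal U_0$.
- **(A5)** $K$ is a symmetric $C^s$ kernel of order $s$, supported on $[-1,1]$ and zero at $\pm1$, with $K$ and $K'$ of bounded variation. $L$ is $C^2$ with bounded derivatives, and $L(0)=1/2$.
- **(A6)** With $\underline h=\min(h_x,h_u)$, we have $\sqrt n\max(h_x,h_u)^s\to0$, $nb^4\to\infty$ and $b\sqrt n\,h_x^d\underline h^2/\log n\to\infty$.
- **(A7)** The density of $(Y,X)$ is bounded, and $C^{s+2}$ on $\mathcal Y_0\times\chi_0$. The density of $Y$ is bounded away from zero on $T^{-1}(\mathcal U_0)$.
- **(A8)** $f_X$, $|\partial_1\varphi|$ and $|\sigma|$ are bounded away from zero on $\mathcal U_0\times\chi_0$.
- **(A9)** $v$ is continuous on $\chi$, integrates to one, and is $C^s$ on its compact support $\chi_0$, which has nonempty interior.
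- **(A10)** $w$ is nonnegative, bounded and zero outside $\mathcal Y_0$.
- **(A11)** $\theta\mapsto\Lambda_\theta(y)$ is $C^1$, and $E\sup_\theta\{\Lambda_\theta(Y)^2+|\partial_\theta\Lambda_\theta(Y)|^2\}<\infty$.
- **(A12)** $\inf_{|\beta-\beta_0|>\delta}|M(\beta)|>0$ for each $\delta>0$.
- **(A13)** $\Delta$ is invertible.

Our (A11) is weaker than theirs. Their identification conditions (I1), (I1') and (I2) may be imposed as well, but are not used below.

For Proposition 4.1 only, we add three conventions, which the list in CVK does not spell out.

- **(C1)** $\mathcal U_0$ is an interval containing $0$ and $1$, with $T(\mathcal Y_0)$ in its interior. Thus (A8) covers the range of integration in $S_1$.
- **(C2)** Smoothness holds for the functions actually being smoothed: $f_X$ and $\varphi$ are $C^{s+1}$ on a neighbourhood of $\mathcal U_0\times\chi_0$.
- **(C3)** $L'(0)>0$ and $b$ is bounded. The weight $v$ is nonnegative and vanishes on the boundary of $\chi_0$, so that its extension by zero is Lipschitz.

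### A.2. Proofs of the main results

Write $e=\widehat h-h_0$ and $\|f\|_n^2=P_n(w|f|^2)$. Criterion (2) is then $\|g_\beta+c_1(\beta)e\|_n^2$.

We use the uniform law of large numbers (Jennrich, 1969, Theorem 2): if $f_\beta(y)$ is continuous in $\beta$ on a compact set and $P\sup_\beta|f_\beta|<\infty$, then $Pf_\beta$ is continuous and $\sup_\beta|P_nf_\beta-Pf_\beta|\to0$ almost surely. By (A10)–(A11), it applies to $wg_\beta^2$ and to $w|\dot g_\beta-G|^2$.

**Proof of Theorem 4.1.** Compare the criterion at $\widehat\beta$ and at $\beta_0$. Since $g_{\beta_0}=0$, the triangle inequality gives
$$\|g_{\widehat\beta}\|_n\le2\sup_{\mathcal B}|c_1|\,\|e\|_n=o_P(1).$$
By the uniform law, $Q(\beta)=P(wg_\beta^2)$ is continuous and $Q(\widehat\beta)=o_P(1)$. If $Q(\beta)=0$, then $M(\beta)=0$, so $\beta=\beta_0$ by (A12). By compactness, $Q$ is bounded away from zero outside each neighbourhood of $\beta_0$. Hence $\widehat\beta\to\beta_0$ in probability. □

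**Proof of Theorem 4.2.** With probability tending to one, $\widehat\beta$ lies in an open ball around $\beta_0$ contained in $\mathcal B$. On that event put
$$\overline G=\int_0^1\dot g_{\beta_0+t(\widehat\beta-\beta_0)}\,dt,\qquad \widehat G=\dot g_{\widehat\beta}+\dot c_1(\widehat\beta)\,e.$$
Then $g_{\widehat\beta}=\overline G^t(\widehat\beta-\beta_0)$, and the normal equations read
$$P_n(w\widehat G\,\overline G^t)(\widehat\beta-\beta_0)=-c_1(\widehat\beta)\,P_n(w\widehat Ge).$$

The function $P(w|\dot g_\beta-G|^2)$ is continuous and vanishes at $\beta_0$. The uniform law and Theorem 4.1 therefore give $\|\overline G-G\|_n+\|\widehat G-G\|_n=o_P(1)$. Moreover, $P_n(wGG^t)\to\Delta$ and $\|e\|_n=O_P(n^{-1/2})$. By the Cauchy–Schwarz inequality,
$$\{\Delta+o_P(1)\}(\widehat\beta-\beta_0)=-c_{1,0}P_n(wGe)+o_P(n^{-1/2}). \tag{4}$$

Put $H_{il}=c_{1,0}w(Y_l)G(Y_l)\psi_{X_i,Y_i}(Y_l)-\zeta(X_i,Y_i)$, which is square integrable. Inserting (R) gives
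$$c_{1,0}P_n(wGe)=P_n\zeta+n^{-2}\sum_{i,l}H_{il}+o_P(n^{-1/2}). \tag{5}$$
For $i\ne l$, the term $H_{il}$ has conditional mean zero given either of its two observations. Two such terms are thus uncorrelated unless they involve the same pair of observations, and
$$E\Big|\sum_{i\ne l}H_{il}\Big|^2\le2n^2E|H_{12}|^2.$$
Also $E|\sum_iH_{ii}|\le nE|H_{11}|$. The middle term of (5) is therefore $O_P(n^{-1})$. Since $\zeta$ is bounded and centred, (4), (5), (A13) and the central limit theorem finish the proof. □

### A.3. Proof of Proposition 4.1

This section replaces the result that CVK cite from their 2019 paper. It uses Donsker's theorem for the uniform empirical process and one standard maximal inequality.

Let $\mathcal F_n$ be classes of functions with a common bound. Suppose their $L_2(P)$ bracketing numbers are at most $(A_n/\epsilon)^C$ for $0<\epsilon\le1$, where $A_n\ge3$. If $Pf^2\le\delta_n^2\le1$ on $\mathcal F_n$, then Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
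$$\sup_{\mathcal F_n}|(P_n-P)f|=O_P\big(\delta_n\sqrt{r_n/n}+r_n/n\big),\qquad r_n=\log(A_n/\delta_n).$$
We need two cases.

- **(E1)** If $A_n=O(n)$ and $\log n/n=O(\delta_n^2)$, the supremum is $O_P(\delta_n\sqrt{\log n/n})$.
- **(E2)** If $A_n=O(1)$, it is $O_P(n^{-1/2})$. If also $\sup_{\mathcal F_n}Pf^2\to0$, it is $o_P(n^{-1/2})$.

Each class below has a bounded index set of fixed dimension. It is built by finitely many sums and products from indicators of half-lines and bounded functions that are Lipschitz in the index. A grid gives the bracketing bound, with $A_n$ of the order of one plus the Lipschitz constant.

All remainders below are uniform in $(u,x)\in\mathcal U_0\times\chi_0$, and we work on events of probability tending to one.

**Step 1: uniform rates.** The variable $U$ is uniform on $\mathcal U$. Almost surely $\widehat T=T_n\circ T$, where $T_n$ is the empirical distribution function of the $U_i=T(Y_i)$, affinely normalized so that $T_n(0)=0$ and $T_n(1)=1$.

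Put $\eta_n(u)=T_n(u)-u$. Then $\eta_n(0)=\eta_n(1)=0$. By Donsker's theorem, for every $\delta_n\to0$,
$$\sup_{\mathcal U}|\eta_n|=O_P(n^{-1/2}),\qquad \sup_{t,t'\in\mathcal U,\ |t-t'|\le\delta_n}|\eta_n(t)-\eta_n(t')|=o_P(n^{-1/2}). \tag{6}$$

Let $\rho_n^2=\log n/(nh_x^d\underline h^2)$. By (A6) and (C3), both $\rho_n^2$ and $\rho_n^2/b$ are $o(n^{-1/2})$. Also $\sqrt n\,\underline h\to\infty$ and $nh_x^dh_u/\log n\to\infty$. With $p=\varphi f_X$, we claim that
$$\widehat f-f_X,\quad \widehat p-p,\quad \widehat\varphi-\varphi,\quad\text{and their first derivatives in $u$ and $x_1$, are }O_P(\rho_n). \tag{7}$$

Each of $\widehat f$, $\widehat p$ and their first derivatives equals $h_x^{-d}\underline h^{-1}$ times an average of bounded terms. These terms vanish unless $|X_i-x|_\infty\le h_x$, and are $O(1/\underline h)$-Lipschitz in $(u,x)$. With $U_i$ in place of $\widehat U_i$, the stochastic error is thus $O_P(\rho_n)$ by (E1). The bias is $O(h_x^s+h_u^s)=o(n^{-1/2})$ by (C2) and Taylor's formula.

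Restoring $\widehat U_i$ changes only the terms with $|U_i-u|\le2h_u$ and $|X_i-x|_\infty\le h_x$. By (E1), their proportion is $O_P(h_uh_x^d)$. By (6), each changes by $O_P(n^{-1/2}/h_u)$, uniformly in $i$. The total change is $O_P(n^{-1/2}/\underline h)=O_P(\rho_n)$. This proves (7) for $\widehat f$ and $\widehat p$, and (A8) gives it for their ratio.

**Step 2: linearization.** By (1),
$$\varphi(u,x)=F_\varepsilon\big(c_{1,0}\Gamma(u)+c_{2,0}-m(x)\big).$$
Hence $\partial_u\varphi/\partial_1\varphi=-c_{1,0}\Gamma'/\partial_1m$. Integrating over $[0,1]$ gives $\sigma=-c_{1,0}/\partial_1m$, so that
$$\partial_u\varphi=\Gamma'\kappa,\qquad \partial_u\kappa=\sigma\,\partial_1\partial_u\varphi=\Gamma'\sigma\,\partial_1\kappa.$$
The operator $\mathcal D=\partial_u-\Gamma'(u)\sigma(x)\partial_1$ therefore annihilates both $\varphi$ and $\kappa$.

Put $q=(\widehat\varphi-\varphi)/\kappa$, so that $\mathcal D\widehat\varphi=\kappa\,\mathcal Dq$. By (7) and (A8), $\mathcal Dq=O_P(\rho_n)$ and
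$$\frac{\partial_u\widehat\varphi}{\sigma\,\partial_1\widehat\varphi}-\Gamma'=\frac{\partial_1\varphi}{\partial_1\widehat\varphi}\,\mathcal Dq=\mathcal Dq+O_P(\rho_n^2).$$
Integrating gives an expansion of $\widehat S_1(u,x)/\sigma(x)$. Dividing by its value at $u=1$, we find
$$\widehat\lambda_1(u,x)-\Gamma(u)=\int_0^u\mathcal Dq(t,x)\,dt-\Gamma(u)\int_0^1\mathcal Dq(t,x)\,dt+O_P(\rho_n^2). \tag{8}$$

Next, $\int v\,\ell_b'(\widehat\lambda_1-\widehat\Gamma)\,dx=0$, and $\ell_b'(t)$ has the sign of $t$. So $\widehat\Gamma(u)$ lies between the extreme values of $\widehat\lambda_1(u,\cdot)$ on $\chi_0$, and (8) gives $\widehat\lambda_1-\widehat\Gamma=O_P(\rho_n)$. Since $b\,\ell_b'(t)=4L'(0)t+O(t^2/b)$, the same equation yields
$$\widehat\Gamma(u)=\int v(x)\widehat\lambda_1(u,x)\,dx+O_P(\rho_n^2/b).$$
Insert (8) and integrate by parts in $x_1$. This is allowed because $v\sigma$ is Lipschitz with compact support. We obtain
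$$\widehat\Gamma(u)-\Gamma(u)=I_n(u)-\Gamma(u)I_n(1)+o_P(n^{-1/2}), \tag{9}$$
where
$$I_n(u)=\int v(x)\{q(u,x)-q(0,x)\}\,dx+\int_0^u\Gamma'(t)\int\partial_1(v\sigma)(x)\,q(t,x)\,dx\,dt.$$

**Step 3: averages of $q$.** We show that, for any fixed bounded measurable $a$ vanishing outside $\chi_0$,
$$\int a(x)q(u,x)\,dx=P_n\{a(X)\xi_u\}-\Gamma'(u)\eta_n(u)\int a(x)\,dx+o_P(n^{-1/2}). \tag{10}$$

For $|z|\le1$, let $\tau=\tau(u,z)=\inf\{t:T_n(t)>u-h_uz\}$. Then $\widehat U_i\le u-h_uz$ if and only if $U_i<\tau$. The jumps of $T_n$ are $O_P(n^{-1})$, so $\tau+\eta_n(\tau)=u-h_uz+O_P(n^{-1})$. By (6), uniformly in $z$,
$$\tau=u-h_uz-\eta_n(u)+o_P(n^{-1/2}),\qquad |\tau-u|\le2h_u. \tag{11}$$

By (7), $q=(\widehat p-\varphi\widehat f)/(\kappa f_X)+O_P(\rho_n^2)$. Also $\mathcal K((u-\widehat U_i)/h_u)=\int K(z)1_{\{U_i<\tau\}}\,dz$. Consequently,
$$\int a(x)q(u,x)\,dx=\int K(z)\,P_nW_{u,\tau}\,dz+o_P(n^{-1/2}),$$
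where
$$W_{u,t}(U,X)=\int\mathbf K_{h_x}(X-x)\,a(x)\,\frac{1_{\{U<t\}}-\varphi(u,x)}{\kappa(u,x)f_X(x)}\,dx.$$
We split $P_n$ into $P_n-P$ and $P$.

The function $W_{u,t}$ is built from $1_{\{U<t\}}$ and the convolutions of $\mathbf K_{h_x}$ with $a/(\kappa f_X)$ and $a\varphi/(\kappa f_X)$. These convolutions are bounded and Lipschitz in $u$, uniformly in $n$. For each $u$ they converge in $L_2(dx)$ to the functions being convolved, and hence in $L_2(P)$, since $f_X$ is bounded near $\chi_0$. The Lipschitz bound makes this convergence uniform in $u$.

Thus $W_{u,t}-a(X)\xi_u\to0$ in $L_2(P)$, uniformly over $|t-u|\le2h_u$. Since $a(X)\xi_u$ is centred, (E2) gives
$$(P_n-P)W_{u,\tau}=P_n\{a(X)\xi_u\}+o_P(n^{-1/2}).$$

For the other part, the kernel has order $s$, so uniformly over $|t-u|\le2h_u$,
$$PW_{u,t}=\int a(x)\,\frac{\varphi(t,x)-\varphi(u,x)}{\kappa(u,x)}\,dx+O(h_x^s).$$
By (11) and Taylor's formula,
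$$\int K(z)\{\varphi(\tau,x)-\varphi(u,x)\}\,dz=-\eta_n(u)\,\partial_u\varphi(u,x)+O(h_u^s)+o_P(n^{-1/2}).$$
Since $\partial_u\varphi=\Gamma'\kappa$, this proves (10).

**Step 4: cancellation of the effect of $\widehat T$.** Apply (10) with $a=v$, whose integral is one, and with $a=\partial_1(v\sigma)$, whose integral is zero. Since $\eta_n(0)=\eta_n(1)=0$, equation (9) becomes
$$\widehat\Gamma(u)=\Gamma(u)-\Gamma'(u)\eta_n(u)+P_n\Psi_u+o_P(n^{-1/2}). \tag{12}$$

For $y\in\mathcal Y_0$, put $u=T(y)$ and $\widehat u=\widehat T(y)=u+\eta_n(u)$. By (C1), $\widehat u\in\mathcal U_0$, so (12) may be evaluated at $\widehat u$. By (6) and (A2),
$$\Gamma(\widehat u)-\Gamma'(\widehat u)\eta_n(\widehat u)=\Gamma(u)+o_P(n^{-1/2}).$$
The functions $\Psi_u$ are uniformly bounded and centred, and $P(\Psi_u-\Psi_{u'})^2=O(|u-u'|)$. Hence (E2) gives $P_n\Psi_u=O_P(n^{-1/2})$ and $P_n(\Psi_{\widehat u}-\Psi_u)=o_P(n^{-1/2})$. Therefore
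$$\widehat h(y)-h_0(y)=P_n\Psi_{T(y)}+o_P(n^{-1/2})=O_P(n^{-1/2})$$
uniformly on $\mathcal Y_0$, which is (R). □
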